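# Ideal Saddle Points of Lipschitz Properly Quasiconvex–Quasiconcave Maps: Oracle Bounds Independent of the Ordering Cone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of ideal saddle points of Lipschitz, properly quasiconvex–quasiconcave maps given on a neighborhood of a product of compact convex sets. The dual of the ordering cone is assumed to have a weak\* compact base, and there may be infinitely many criteria. An oracle returns the value of the map and, for each player, one normal vector common to all criteria; such vectors always exist. In dimensions $n$ and $m$, a deterministic method attains relative accuracy $1/\rho$ with $O((n+m)\log^3((n+m)\rho))$ calls. In arbitrary Hilbert spaces, $\rho^{2+o(1)}$ calls suffice. These bounds are independent of the cone, and the smaller of them is optimal for deterministic methods up to a factor $\rho^{o(1)}$. If $k\le 2^n$ criteria supply their normals separately, the worst-case cost grows linearly in $k$. We apply the results to systems of quasisaddle-point problems whose constraints depend, in a Lipschitz way, on one scalar aggregate.

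**Key Words.** Ideal vector saddle points, properly quasiconvex maps, oracle complexity, cutting-plane methods, systems of vector quasisaddle-point problems.

## 1. Introduction and Formulations

Sion (Ref. 1) proved in 1958 that the minimax equality holds for quasiconvex–quasiconcave functions. Ferro (Ref. 2) used proper quasiconvexity to obtain a minimax theorem for vector-valued maps. Under proper quasiconvexity and quasiconcavity, Ansari, Lin, and Su (Ref. 3) established the existence of saddle points in the strongest vector sense, their form (I). Such a point, called ideal here, is a saddle point for all criteria simultaneously. Their proof rests on the Kakutani theorem and gives no estimate of the work needed to find the point.

For real-valued payoffs, this work is usually measured by the number of oracle calls. Let $1/\rho$ be the relative accuracy and let $n,m$ be the dimensions. Lipschitz convex–concave problems need $O(\rho^2)$ calls, or $n+m$ calls up to a logarithmic factor; see Refs. 4–5. Similar bounds hold for quasiconvex minimization (Refs. 4 and 6). Polynomial methods exist under the Minty condition (Ref. 7), but this condition fails already for ratios of bilinear functions (Ref. 8). General min–max problems need exponentially many calls (Ref. 9). Zhang, Zhang, and Sra (Ref. 10) ask which nonconvex–nonconcave problems have computable saddle points.

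We know of no earlier oracle bounds for ideal saddle points, and the two obvious approaches are costly. Solving an inner problem at each step of an outer one multiplies the costs of the players, which leads to $\rho^4$ or $nm\log^2\rho$ calls. Averaging $k$ criteria requires a $k$ times finer accuracy, and with infinitely many criteria there may be no weighted sum that controls them all.

In this paper, we show that the costs of the players essentially add, whatever the cone. Section 3 proves the bounds $O((n+m)\log^3((n+m)\rho))$ and $\rho^{2+o(1)}$ for Lipschitz maps, fixed constraints, and the oracle described below. Section 4 gives nearly matching lower bounds for deterministic methods and determines the price of a weaker oracle. Section 5 treats systems whose constraints move with one scalar aggregate.

The main difficulty is that two payoffs need not be comparable, so the saddle value cannot be found by bisection. We find it by a recursion in which short computations are checked by longer ones (Proposition 3.1). Three ingredients have precedents elsewhere. The contest in Section 3 is an analogue of the staircase search in matrices (Ref. 11). Checking on a hierarchy of time scales is familiar from interactive coding (Ref. 12). The majority argument in Proposition 3.2 follows the light and heavy vertices of Ref. 13.

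Let $Z$ be a real Hausdorff locally convex space and let $P\subseteq Z$ be a closed convex cone. We write $w\le_P w'$ if $w'-w\in P$. As in Ref. 3, we assume that the dual cone $P^*$ has a weak\* compact convex base $B^*$. The elements of $B^*$ are called criteria. Put

$$d(w,w')=\max_{z^*\in B^*}\langle z^*,w-w'\rangle,\qquad |w|=\max\{d(w,0),d(0,w)\}.$$

The function $d$ satisfies the triangle inequality, and $w\le_Pw'$ if and only if $d(w,w')\le0$. For $P=\mathbb R^k_+$, we take $B^*$ to be the standard simplex, so that $|\cdot|$ is the maximum norm.

Let $E$ and $F$ be real Hilbert spaces of dimensions $n,m\in\{1,2,\dots,\infty\}$. Given $L,D,\varepsilon>0$, put

$$\nu=n+m,\qquad \rho=LD/\varepsilon .$$

We use the following assumptions.

**(A1)** $X\subseteq E$ and $Y\subseteq F$ are nonempty compact convex sets of diameter at most $D$. Their closed $(\varepsilon/L)$-neighborhoods lie in open convex sets $\Omega$ and $\Omega'$, respectively.

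**(A2)** $\ell:\Omega\times\Omega'\to Z$ is continuous, properly quasiconvex in the first variable, and properly quasiconcave in the second (Definition 2.1).

**(A3)** $|\ell(x,y)-\ell(x',y')|\le L(\|x-x'\|+\|y-y'\|)$ on $\Omega\times\Omega'$.

We consider the following vector saddle-point problem.

**(VSPP)$_\varepsilon$** Find $(\bar x,\bar y)\in X\times Y$ such that

$$d(\ell(\bar x,y),\ell(x,\bar y))\le\varepsilon,\qquad \forall x\in X,\ \forall y\in Y.$$

Thus, a single pair must have duality gap at most $\varepsilon$ for every criterion.

A call of the oracle at $(x,y)$ returns $\ell(x,y)$ and unit vectors $p\in E$, $q\in F$ such that, for $u\in\Omega$ and $v\in\Omega'$,

$$\begin{aligned}\langle p,u-x\rangle\ge0&\ \Rightarrow\ \ell(x,y)\le_P\ell(u,y),\\ \langle q,v-y\rangle\ge0&\ \Rightarrow\ \ell(x,v)\le_P\ell(x,y).\end{aligned}\tag{1}$$

Any such vectors may be returned. The sets $X,Y$ and the numbers $L,D,\varepsilon$ are known, and only oracle calls are counted. Our method uses the returned payoffs only through the numbers $d(w,w')$.

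**Remark 1.1.** Since $0\notin B^*$, there is $e\in Z$ with $\langle z^*,e\rangle\ge1$ on $B^*$. A solution of (VSPP)$_\varepsilon$ satisfies, for all $x\in X$ and $y\in Y$,

$$\ell(x,\bar y)-\ell(\bar x,\bar y)+\varepsilon e\in P,\qquad \ell(\bar x,\bar y)-\ell(\bar x,y)+\varepsilon e\in P.$$

These inclusions remain true for any moving cone $C(\bar x)\supseteq P$. For $\varepsilon=0$, they are the conditions of form (I) in Ref. 3.

**Remark 1.2.** By Lemma 2.1, vectors satisfying (1) always exist. If some function $\langle z^*,\ell(\cdot,y)\rangle$ has a nonzero gradient at $x$, then (1) forces $p$ to be that gradient, normalized. The same holds for $-q$ in the second variable. At such points, the oracle is an ordinary first-order oracle.

## 2. Preliminaries

**Definition 2.1.** See Ref. 2. A map $f$ from a convex set into $Z$ is properly quasiconvex if, for every point $x$ of every segment $[u,u']$ in that set,

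$$f(x)\le_Pf(u)\quad\text{or}\quad f(x)\le_Pf(u').$$

It is properly quasiconcave if $-f$ is properly quasiconvex.

**Lemma 2.1.** A continuous map $f:\Omega\to Z$ is properly quasiconvex if and only if, for each $x\in\Omega$, there is a unit vector $p$ such that $f(x)\le_Pf(u)$ whenever $u\in\Omega$ and $\langle p,u-x\rangle\ge0$.

**Proof.** Let $f$ be properly quasiconvex. The set $G=\{u\in\Omega:f(x)\not\le_Pf(u)\}$ is open and does not contain $x$. If a point of $[u,u']$ lies outside $G$, then $u$ or $u'$ lies outside $G$, by transitivity. So $G$ is convex. By separation, there is a unit vector $p$ with $\langle p,u-x\rangle<0$ on $G$.

Conversely, if $x\in[u,u']$, then one of $\langle p,u-x\rangle$ and $\langle p,u'-x\rangle$ is nonnegative. □

**Example 2.1.** Let $f_1(x,t)$ and $f_2(y,s)$ be real Lipschitz functions that are nondecreasing and $1/2$-Lipschitz in the real variables $t$ and $s$. Let $f_1$ be quasiconvex in $x$ and let $f_2$ be quasiconcave in $y$. The equations

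$$s=f_1(x,t),\qquad t=f_2(y,s)$$

have a unique solution, which is Lipschitz in $(x,y)$. We have $s\le\alpha$ if and only if $f_1(x,f_2(y,\alpha))\le\alpha$. Hence, for fixed $y$, the function $s$ is quasiconvex in $x$, and $t$ is a nondecreasing function of $s$. The symmetric statement holds for fixed $x$. Therefore, $\ell=\Theta(s,t)$ satisfies (A2) and (A3), for a suitable $L$, whenever $\Theta:\mathbb R^2\to Z$ is continuous, order preserving, and Lipschitz for $|\cdot|$. Its values need not be totally ordered.

The next lemma records the classical subgradient and center-of-gravity methods; see Ref. 4.

**Lemma 2.2.** Let $K\subseteq E$ be nonempty, compact, and convex, with diameter at most 1. Let $0<\delta<1$ and let $N$ be an integer with

$$N\ge\min\{\delta^{-2},\,3n\ln(1/\delta)\}.$$

There is a rule choosing $x_t\in K$ as a function of $p_1,\dots,p_{t-1}$, for $t=1,2,\dots$, such that, for every sequence of unit vectors $p_t$,

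$$\min_{t\le N}\langle p_t,x_t-u\rangle\le\delta,\qquad\forall u\in K.\tag{2}$$

**Proof.** If $N\ge\delta^{-2}$, fix $x_1\in K$ and let $x_{t+1}$ be the projection of $x_t-\delta p_t$ onto $K$. If (2) fails at $u$, then

$$\|x_{t+1}-u\|^2<\|x_t-u\|^2-\delta^2,\qquad t\le N,$$

which is impossible.

Otherwise, work in the affine hull of $K$. Put $K_1=K$, let $x_t$ be the centroid of $K_t$, and put

$$K_{t+1}=\{u\in K_t:\langle p_t,u-x_t\rangle\le0\}.$$

Suppose that (2) fails at $u$. Then no $p_t$ with $t\le N$ is orthogonal to $K-K$. A halfspace whose boundary passes through the centroid of a convex body contains at most the fraction $1-\exp(-1)<\exp(-1/3)$ of its volume (Ref. 14). Thus, $\operatorname{vol}K_{N+1}<\delta^n\operatorname{vol}K$. But $K_{N+1}$ contains $u+\delta(K-u)$, a contradiction. □

We shall use the following case of Theorem 4.1 in Ref. 3.

**Theorem 2.1.** See Ref. 3. Assume (A2), and let $K\subseteq\Omega$ and $K'\subseteq\Omega'$ be nonempty compact convex sets. Then there is $(x^*,y^*)\in K\times K'$ such that

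$$\ell(x^*,y)\le_P\ell(x^*,y^*)\le_P\ell(x,y^*),\qquad\forall x\in K,\ \forall y\in K'.$$

We call $\ell(x^*,y^*)$ a saddle value on $K\times K'$.

## 3. Complexity Results for Solutions of (VSPP)

In this section, we prove the main theorem. We first produce a short list of payoffs, one of which is close to the saddle value. We then select a good member of the list, and finally recover the strategies.

**Theorem 3.1.** Assume (A1)–(A3) and let $\rho\ge3$. There is a deterministic method that solves (VSPP)$_\varepsilon$ with at most

$$\mathcal N(\nu,\rho)=C\min\Big\{\nu\ln^3(\nu\rho),\ \rho^2\exp\big(C\sqrt{\ln\rho\,\ln\ln\rho}\,\big)\Big\}$$

calls of the oracle (1). The constant $C$ is absolute; in particular, it does not depend on $Z$, $P$, or $B^*$.

By rescaling, we assume until the end of the proof that $L=D=1$ and $\varepsilon=1/\rho$. Fix a saddle point $(x^*,y^*)$ on $X\times Y$ and put $V=\ell(x^*,y^*)$. The parameters

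$$0<\delta\le\varepsilon/2,\qquad N\ge\min\{\delta^{-2},\,3\nu\ln(1/\delta)\}$$

will be chosen at the end. Fix rules from Lemma 2.2 for $X$ and for $Y$.

An *$X$-run* is a finite sequence of oracle calls at points $(x_t,y_t)\in X\times Y$, where $x_t$ is given by the rule for $X$ from the vectors $p$ of the preceding entries. The points $y_t$ are arbitrary, and the entries need not be consecutive calls of the method. A *$Y$-run* is defined symmetrically, using the vectors $q$.

An entry with payoff $w$ is *useful* in an $X$-run if $d(w,V)>\delta$. It is *useful* in a $Y$-run if $d(V,w)>\delta$. Since $V$ is unknown, the method cannot observe usefulness.

**Lemma 3.1.** Every run of length at least $N$ has an entry that is not useful.

**Proof.** Let a call at $(x,y)\in X\times Y$ return $(w,p,q)$. For $u\in X$ and $0\le\theta\le\varepsilon$, we have

$$\langle p,x-u\rangle\le\theta\ \Rightarrow\ d(w,\ell(u,y))\le\theta.\tag{3}$$

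Indeed, (1) gives $w\le_P\ell(u+\theta p,y)$, and (A3) applies.

In an $X$-run, (2) and (3) with $u=x^*$ give an entry with $d(w_t,\ell(x^*,y_t))\le\delta$. Since $\ell(x^*,y_t)\le_PV$, this entry is not useful. The case of a $Y$-run is symmetric. □

A *test function* is a function $h:Z\to\mathbb R$ satisfying

$$h(w)-h(w')\le d(w,w'),\qquad\forall w,w'\in Z.$$

For each $c\in Z$, both $d(\cdot,c)$ and $-d(c,\cdot)$ are test functions. The class is closed under addition of constants and under finite maxima and minima.

A *question* consists of a test function $h$, and its answer is a sign. The answer $+$ is *$\eta$-accurate* if $h(V)\ge-\eta$. The answer $-$ is *$\eta$-accurate* if $h(V)\le\eta$.

A *state* is a pair consisting of an $X$-run and a $Y$-run. A *block at a state* is a nonempty sequence of calls that extends one specified run of that state. The *margin* of a block $A$ is the function

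$$\mu_A(v)=\begin{cases}\min_w d(w,v),&\text{if $A$ extends the $X$-run},\\ \min_w d(v,w),&\text{if $A$ extends the $Y$-run},\end{cases}$$

where $w$ ranges over the payoffs in $A$. Either $\mu_A$ or $-\mu_A$ is a test function. If $\mu_A(V)>\delta$, then all entries of $A$ are useful.

We answer a question $h$ by a *contest of length $s$* from a state $\Sigma$, as follows. Working on a copy of $\Sigma$, call the oracle at the pair formed by the next points of the two runs. If the payoff $w$ satisfies $h(w)\ge0$, append the call to the $X$-run; otherwise, append it to the $Y$-run. Repeat until one run has gained $s$ entries. These entries form the *winning block*. The answer is $+$ if this block extends the $X$-run, and $-$ otherwise. A contest uses fewer than $2s$ calls.

**Lemma 3.2.** If the winning block $A$ satisfies $\mu_A(V)\le\eta$, then the answer is $\eta$-accurate. In particular, a contest of length $N$ from the empty state gives a $\delta$-accurate answer.

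**Proof.** If the answer is $+$, every payoff $w$ in $A$ satisfies

$$-h(V)\le h(w)-h(V)\le d(w,V).$$

Hence $-h(V)\le\mu_A(V)$. If the answer is $-$, then $h(V)\le h(V)-h(w)\le d(V,w)$ for every such $w$, so $h(V)\le\mu_A(V)$. The last assertion follows from Lemma 3.1. □

A short contest can therefore give a wrong answer, but only if its winning block has a large margin at $V$. The next lemma allows us to locate such a block.

**Lemma 3.3.** Let $\Phi$ be a family of at most $2^j$ functions, each of which is a test function or the negative of one. Let $\tau\in\mathbb R$ and $\eta>0$. There is a procedure that asks at most $j+2$ questions and returns either "none" or a member of $\Phi$. If all answers are $\eta$-accurate, then:

(i) the output "none" implies $\phi(V)\le\tau$ for all $\phi\in\Phi$;

(ii) an output $\phi$ satisfies $\phi(V)\ge\tau-(3j+2)\eta$.

**Proof.** Divide $\Phi$ into two groups according to the two types. For a nonempty subfamily $G$ of one group, put $\phi_G=\max_{\phi\in G}\phi$. For any $\theta$, one of $\pm(\phi_G-\theta)$ is a test function. One question therefore yields either the reply "high", implying $\phi_G(V)\ge\theta-\eta$, or the reply "low", implying $\phi_G(V)\le\theta+\eta$.

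Ask about each nonempty group with $\theta=\tau-\eta$. If no reply is high, return "none". Otherwise, we have a group $G$ with $\phi_G(V)\ge\beta:=\tau-2\eta$.

Split $G$ as evenly as possible and ask about the first part with $\theta=\beta-2\eta$. If the reply is high, keep that part and replace $\beta$ by $\beta-3\eta$. If it is low, the maximum over the first part is less than $\beta$, so keep the second part. In both cases, $\phi_G(V)\ge\beta$ is preserved. After at most $j$ splits, one function remains. □

Fix an integer $b\ge1$ and put

$$M=2^b,\qquad j=2b+2,\qquad\kappa=3j+4.$$

Let $R$ be the least integer with $M^R\ge2N$, and put

$$\eta_r=\kappa^{R-r}\delta\quad(0\le r\le R),\qquad U=M^R\big(1+2RM(j+2)\big).$$

**Proposition 3.1.** There is a procedure that makes at most $U$ calls, one of which returns a payoff $w$ with $|w-V|\le\eta_0$.

**Proof.** We define procedures $\mathcal P_r(\Sigma)$ for $0\le r\le R$ and every state $\Sigma$. Each returns:

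- a *proposal*, which is a state extending $\Sigma$ by $M^r$ entries in total;
- at most $2^j$ *objections*, each of which is a block of length $M^r$ at $\Sigma$.

The procedure $\mathcal P_0(\Sigma)$ makes one call, at the next points of the two runs. Its two objections are this call regarded as an extension of the $X$-run and as an extension of the $Y$-run. Its proposal appends the call to the $X$-run.

For $r\ge1$, the procedure $\mathcal P_r(\Sigma)$ puts $\Sigma_0=\Sigma$ and performs the following steps for $i=1,\dots,M$.

(a) Execute $\mathcal P_{r-1}(\Sigma_{i-1})$.

(b) Apply Lemma 3.3 to the margins of the objections obtained in (a), with $\tau=\eta_{r-1}$ and $\eta=\eta_r$. Answer every question by a contest of length $M^r$ from the original state $\Sigma$.

(c) If the output is "none", let $\Sigma_i$ be the proposal obtained in (a). If it is $\mu_A$, let $\Sigma_i$ be $\Sigma_{i-1}$ extended by $A$.

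The proposal of $\mathcal P_r(\Sigma)$ is $\Sigma_M$. Its objections are the winning blocks of the contests in (b). Their number is at most

$$M(j+2)=2^b(2b+4)\le2^j.$$

Each step (c) adds $M^{r-1}$ entries, so the output has the required form.

Let $U_r$ be the largest possible number of calls of $\mathcal P_r$. Then

$$U_0=1,\qquad U_r\le MU_{r-1}+2M^{r+1}(j+2),$$

and hence $U_R\le U$.

Execute $\mathcal P_R$ from the empty state. Suppose, to the contrary, that every returned payoff satisfies $|w-V|>\eta_0$. We claim that every execution of any $\mathcal P_r$ in this computation has the following property:

$(*)$ If all its objections satisfy $\mu_A(V)\le\eta_r$, then all new entries of its proposal are useful.

For $r=0$, the margins of the two objections are $d(w,V)$ and $d(V,w)$. One of them exceeds $\eta_0$, so $(*)$ holds vacuously.

Let $r\ge1$ and assume that all objections satisfy $\mu_A(V)\le\eta_r$. By Lemma 3.2, all answers in (b) are $\eta_r$-accurate. Consider step $i$. If its output is "none", every objection obtained in (a) has margin at most $\eta_{r-1}$ at $V$. By induction, the entries added in (c) are useful. If its output is $\mu_A$, then

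$$\mu_A(V)\ge\eta_{r-1}-(3j+2)\eta_r=2\eta_r>\delta,$$

and the added entries are again useful. This proves $(*)$.

At the top level, every objection is itself a run of length $M^R\ge N$. By Lemma 3.1, its margin at $V$ is at most $\delta=\eta_R$. So $(*)$ shows that all entries of the final proposal are useful. This proposal has at least $2N$ entries, so one of its runs has length at least $N$. This contradicts Lemma 3.1. □

Put $J=\lceil\log_2U\rceil$.

**Proposition 3.2.** With at most $2N(J+1)(J+3)$ further calls, one can select a returned payoff $c$ such that

$$|c-V|\le5\eta_0+(6J+12)\delta.$$

**Proof.** Let $W$ be the set of payoffs from Proposition 3.1. Fix $w^*\in W$ with $|w^*-V|\le\eta_0$; the method does not know $w^*$. Put $\gamma=2\eta_0+(3J+6)\delta$ and, for $c\in W$,

$$W^-(c)=\{w\in W:d(w,c)\le\gamma\},\qquad W^+(c)=\{w\in W:d(c,w)\le\gamma\}.$$

Call a subset of $W$ small if it contains at most half of the elements of $W$. Let $\Phi$ consist of the functions $-d(\cdot,c)$ for which $W^-(c)$ is small, and the functions $-d(c,\cdot)$ for which $W^+(c)$ is small. It has at most $2^{J+1}$ members. Apply Lemma 3.3 with $\tau=-\eta_0-\delta$ and $\eta=\delta$, using contests of length $N$ from the empty state. All answers are $\delta$-accurate.

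If the output is $-d(\cdot,c)$, then $d(V,c)\le\eta_0+(3J+6)\delta$. Hence $w^*\in W^-(c)$. Replace $W$ by $W^-(c)$ and repeat. Treat an output $-d(c,\cdot)$ symmetrically. Each replacement at least halves $W$ and retains $w^*$. So the output is "none" within $J+1$ rounds.

In that round, neither $W^-(w^*)$ nor $W^+(w^*)$ is small, because both $-d(V,w^*)$ and $-d(w^*,V)$ exceed $\tau$. Return any $c$ for which neither $W^-(c)$ nor $W^+(c)$ is small. Then $W^+(c)$ meets $W^-(w^*)$, and $W^+(w^*)$ meets $W^-(c)$. Consequently, $|c-w^*|\le2\gamma$, and $|c-V|\le2\gamma+\eta_0$. □

Put $H=\lceil2\log_2(8/\varepsilon)\rceil$.

**Proposition 3.3.** Suppose that $16H\delta\le\varepsilon$ and that a vector $c$ with $|c-V|\le\varepsilon/8$ is known. Then (VSPP)$_\varepsilon$ can be solved with at most $4NH$ further calls.

**Proof.** The function

$$\varphi(x)=\max_{y\in Y}d(\ell(x,y),c)$$

is 1-Lipschitz on $X$, and $\varphi(x^*)\le\varepsilon/8$. Put $\beta_i=\varepsilon/8+4i\delta$. We compute points $o_0,\dots,o_H\in X$ for which there exist $u_i\in X$ with

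$$\|u_i-o_i\|^2\le2^{-i},\qquad\varphi(u_i)\le\beta_i.\tag{4}$$

Any $o_0\in X$ will do, with $u_0=x^*$. Given $o_i$, put

$$K=\{x\in X:\|x-o_i\|^2\le2^{-i-1}\},\qquad h=d(\cdot,c)-\beta_i-3\delta.$$

Hold a contest of length $N$ for $h$ from the empty state, with $K$ in place of $X$.

Suppose that the answer is $-$. Let $(x_K,y_K)$ be a saddle point on $K\times Y$, with value $V_K$. Lemma 3.2, applied on $K\times Y$, gives $h(V_K)\le\delta$. Thus,

$$\varphi(x_K)\le d(V_K,c)\le\beta_{i+1}.$$

Take $o_{i+1}=o_i$ and $u_{i+1}=x_K$.

Suppose that the answer is $+$. Let the winning block have points $(x_t,y_t)$, payoffs $w_t$, and normals $p_t$. Put

$$Q=\{u\in X:\langle p_t,x_t-u\rangle\ge2\delta,\ t=1,\dots,N\}.$$

This set is closed and convex, and it is disjoint from $K$ by (2). It contains $u_i$, since otherwise (3) would give, for some $t$,

$$\beta_i+3\delta\le d(w_t,c)\le2\delta+d(\ell(u_i,y_t),c)\le\beta_i+2\delta.$$

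Let $o_{i+1}$ be the projection of $o_i$ onto $Q$, and take $u_{i+1}=u_i$. Since $o_{i+1}\in X\setminus K$,

$$\|u_i-o_{i+1}\|^2\le\|u_i-o_i\|^2-\|o_i-o_{i+1}\|^2\le2^{-i-1}.$$

This proves (4). For $\bar x=o_H$, we obtain

$$\varphi(\bar x)\le\beta_H+2^{-H/2}\le\varepsilon/2.$$

Apply the same construction to $-\ell$ and $-c$, with the players exchanged. It gives $\bar y\in Y$ with $d(c,\ell(x,\bar y))\le\varepsilon/2$ for all $x\in X$. By the triangle inequality, $(\bar x,\bar y)$ solves (VSPP)$_\varepsilon$. □

**Proof of Theorem 3.1.** Propositions 3.1–3.3 solve the problem provided that

$$(5\kappa^R+6J+12+2H)\,\delta\le\varepsilon/8.\tag{5}$$

The number of calls is at most

$$U+2N(J+1)(J+3)+4NH.\tag{6}$$

For the first bound, let $\nu<\infty$ and take

$$b=1,\qquad\delta=c_0\varepsilon^2\nu^{-8},\qquad N=\lceil3\nu\ln(1/\delta)\rceil,$$

where $0<c_0<1$. Here $M=2$ and $\kappa=16$, so $\kappa^R<(4N)^4$. Also, $U=O(N\ln N)$, $J=O(\ln N)$, and $H=O(N)$. The left side of (5) is therefore

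$$O(N^4\delta)=O(\nu^4\sqrt\delta)=O(\sqrt{c_0}\,\varepsilon).$$

So (5) holds for a sufficiently small absolute constant $c_0$. Now $N=O(\nu\ln(\nu\rho))$ and $J,H=O(\ln(\nu\rho))$. Hence (6) is $O(\nu\ln^3(\nu\rho))$.

For the second bound, we may assume that $\rho$ exceeds a large absolute constant, by decreasing $\varepsilon$ if necessary. Put $\lambda=\log_2\rho$ and take

$$b=\big\lceil\sqrt{\lambda\log_2\lambda}\,\big\rceil,\qquad\delta=2^{-6b}\varepsilon,\qquad N=\lceil\delta^{-2}\rceil.$$

For large $\rho$, we have $\kappa=6b+10\le\lambda$ and $\delta\ge\varepsilon^2$. Thus, $\log_2(2N)\le4\lambda+2$ and $R\le5\lambda/b$. It follows that

$$\kappa^R\le2^{5\lambda(\log_2\lambda)/b}\le2^{5b}.$$

Since $M^R<2NM$, we have $U=O(NM^2\lambda)$ and $J,H=O(\lambda)$. So (5) holds for large $\rho$, and (6) is at most $\rho^22^{O(b)}$. This completes the proof. □

In finite dimensions, the map need not be defined outside the strategy sets.

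**Corollary 3.1.** Let $X\subseteq\mathbb R^n$ and $Y\subseteq\mathbb R^m$ be compact convex sets with nonempty interiors and diameters at most $D$. Let $\ell$ satisfy (A2) and (A3) on $X\times Y$ only, and let the oracle (1) be available with $\Omega=\operatorname{int}X$ and $\Omega'=\operatorname{int}Y$. For $\rho\ge3$, (VSPP)$_\varepsilon$ can be solved with $O(\nu\ln^3(\nu\rho))$ calls.

**Proof.** By John's theorem (Ref. 15), there are affine coordinates in which each of $X,Y$ contains the unit ball and lies in the concentric ball of radius $\nu$. In these coordinates, $\ell$ has Lipschitz constant at most $LD$, and the oracle still supplies halfspaces satisfying (1).

Put $\theta=1/(4\rho)$. The closed $(\theta/2)$-neighborhoods of $(1-\theta)X$ and $(1-\theta)Y$ lie in the interiors of $X$ and $Y$. Apply Theorem 3.1 to these smaller sets, with constants $LD$, $2\nu$, and $\varepsilon/8$. In the original metric, the contraction moves each point by at most $\theta D$. So the gap on $X\times Y$ is at most $\varepsilon/8+2L\theta D<\varepsilon$. □

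## 4. Lower Bounds and the Number of Criteria

In this section, we show that Theorem 3.1 is nearly optimal, and that independence of the cone requires the normals to be common to all criteria.

Let $Z=\mathbb R^k$, $P=\mathbb R^k_+$, and $\ell=(\ell^1,\dots,\ell^k)$. A call of the *separate oracle* returns $\ell(x,y)$ and, for every $i$, unit vectors $p^i,q^i$ satisfying (1) for the real function $\ell^i$. For $k=1$, the two oracles coincide.

**Theorem 4.1.** The following statements hold for the separate oracle.

(i) Under (A1)–(A3) with $\rho\ge3$, (VSPP)$_\varepsilon$ can be solved with at most $k\,\mathcal N(\nu,\rho)$ calls.

(ii) Let $n<\infty$, $1\le k\le2^n$, and $\rho\ge128$. Every deterministic method that solves all problems satisfying (A1)–(A3) needs, in the worst case, at least

$$c_1\,k\,n\ln(1+\rho^2/n)$$

calls, where $c_1>0$ is an absolute constant.

**Proof.** We normalize $L=D=1$.

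(i) Apply Propositions 3.1 and 3.2 to each $\ell^i$. This gives $c\in\mathbb R^k$ with $|c-V|\le\varepsilon/8$. In Proposition 3.3, replace each contest by $k$ contests, one for each coordinate. If some answer is $+$, construct $Q$ from that contest; the argument is unchanged. If all answers are $-$, the required estimate holds for every coordinate of $V_K$, so the ideal saddle point on $K\times Y$ again gives (4).

(ii) We use a resisting oracle, in the manner of Ref. 4. Let $X$ be the ball of radius $1/2$ about the origin, and let $Y=\{0\}$. Put

$$n'=\min\{n,\lfloor(\rho/128)^2\rfloor\},\qquad g=\Big\lfloor\log_4\frac{\rho}{32\sqrt{n'}}\Big\rfloor\ge1.$$

Considering the cases $n'=n$ and $n'<n$ separately gives $n'g\ge c_1n\ln(1+\rho^2/n)$. We show that $kn'g$ calls are necessary.

By comparison of volumes, a maximal $1/8$-separated subset of the ball of radius $1/4$ has at least $2^n$ points. Choose $k$ of them, $o_1,\dots,o_k$. Let $Q_i\subseteq X$ be the cube centered at $o_i$ that extends in the first $n'$ coordinate directions and has side $1/(16\sqrt{n'})$. Its points lie within $1/32$ of $o_i$.

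Answer every call with the payoff $0$ and arbitrary vectors $q^i$. Charge a call at $x$ to the index $i$ if $\|x-o_i\|<1/16$. Each call is charged to at most one index. Choose $p^i$ as follows.

- If the call is not charged to $i$, put $p^i=(x-o_i)/\|x-o_i\|$.
- At each of the first $n'g$ calls charged to $i$, take a longest side of the current box $Q_i$, say in the coordinate direction $e_s$. If $x_s$ is at least the midpoint of this side, return $p^i=e_s$ and keep only the lowest quarter of the side. Otherwise, return $-e_s$ and keep the highest quarter.
- At later calls charged to $i$, return any unit vector.

Every retained quarter has length at least $4^{-g}/(16\sqrt{n'})\ge2\varepsilon$, and $1/32\ge2\varepsilon$. So, as long as $i$ has been charged at most $n'g$ times, all calls made so far satisfy

$$\langle p^i,x-u\rangle\ge2\varepsilon,\qquad\forall u\in Q_i.\tag{7}$$

Suppose that the method stops after fewer than $kn'g$ calls. Treat its output $\bar x$ as one more call. Some index $i$ has been charged at most $n'g$ times. Choose $u$ in the final box $Q_i$ and define, on the whole space,

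$$\ell^i(x,y)=\min\{0,\|x-u\|-2\varepsilon\},\qquad\ell^{i'}=0\quad(i'\ne i).$$

This map satisfies (A2) and (A3). By (7), $\ell^i$ vanishes on each halfspace $\{x':\langle p^i,x'-x\rangle\ge0\}$ that was returned. Hence all answers were admissible. But $\ell^i(\bar x,0)-\ell^i(u,0)=2\varepsilon$, so the output is not a solution. □

**Corollary 4.1.** For the class (A1)–(A3) in finite dimensions and the oracle (1), the optimal worst-case number of calls of a deterministic method is

$$\min\{n+m,\rho^2\}\cdot\rho^{o(1)},\qquad\rho\to\infty,$$

uniformly in $n$ and $m$. This holds for the class of all admissible cones, and also for each cone $\mathbb R^k_+$, uniformly in $k$.

**Proof.** For the upper bound, use the first estimate of Theorem 3.1 when $\nu\le\rho^2$, and the second otherwise. For the lower bound, exchange the players if necessary so that $n\ge m$. Apply Theorem 4.1(ii) with one criterion, and repeat that criterion in every coordinate. □

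**Remark 4.1.** We do not know whether the factor $\exp(C\sqrt{\ln\rho\,\ln\ln\rho})$ in Theorem 3.1 can be replaced by a power of $\ln\rho$, uniformly in the cone.

## 5. Systems of Vector Quasisaddle-Point Problems

In this section, we apply Theorem 3.1 to the systems of Ref. 3. Some restriction on the moving constraints is needed. Indeed, the constraint $x\in\{f(x)\}$ is a Brouwer fixed-point problem, which needs exponentially many evaluations of $f$ in general (Ref. 16). We consider constraints that depend on one scalar aggregate, such as the total use of a resource.

Let $I$ be any index set. For each $i\in I$, let $X_i,Y_i,Z_i,P_i,\ell_i$, and $d_i$ be as in Section 1. In this section, put $X=\prod_{i\in I}X_i$ and $Y=\prod_{i\in I}Y_i$. Given $\sigma:X\to[0,1]$ and multivalued maps $S_i:[0,1]\to2^{X_i}$ and $T_i:[0,1]\to2^{Y_i}$, consider the following problem.

**(SVQSPP)$_\varepsilon$** Find $(\bar x,\bar y)\in X\times Y$ such that, for each $i\in I$, we have $\bar x_i\in S_i(\sigma(\bar x))$, $\bar y_i\in T_i(\sigma(\bar x))$, and

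$$d_i(\ell_i(\bar x_i,y_i),\ell_i(x_i,\bar y_i))\le\varepsilon,\qquad\forall x_i\in S_i(\sigma(\bar x)),\ \forall y_i\in T_i(\sigma(\bar x)).$$

**Theorem 5.1.** Assume that the following conditions hold.

(i) Every $\ell_i$ satisfies (A1)–(A3) with the same $L,D,\varepsilon$, with $\rho\ge3$, and with dimensions whose sum is at most $\nu\le\infty$.

(ii) The function $\sigma$ is known and is continuous in the product topology.

(iii) The maps $S_i,T_i$ are known, have nonempty compact convex values, and are $\Gamma$-Lipschitz in the Hausdorff distance.

Then (SVQSPP)$_\varepsilon$ can be solved with at most

$$\big(2+\lceil\log_2(1+10L\Gamma/\varepsilon)\rceil\big)\,\mathcal N(\nu,10\rho)$$

calls of the oracle (1) for each $\ell_i$. This number is independent of $I$ and of the cones $P_i$.

**Proof.** Put $\theta=\varepsilon/10$. For a given $s\in[0,1]$, Theorem 3.1 yields $(x^s,y^s)$ whose $i$th component solves (VSPP)$_\theta$ on $S_i(s)\times T_i(s)$. Since $\sigma(x^0)\ge0$ and $\sigma(x^1)\le1$, bisection gives, within the stated number of calls, points $s<s'$ such that

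$$\sigma(x^s)\ge s,\qquad\sigma(x^{s'})\le s',\qquad L\Gamma(s'-s)\le\theta.$$

For $t\in[s,s']$, let $u(t)$ be the affine interpolation between $x^s$ and $x^{s'}$. Let $x_i(t)$ be the projection of $u_i(t)$ onto $S_i(t)$. The path $x(t)$ is continuous and has endpoints $x^s$ and $x^{s'}$. Hence there is $t$ with $\sigma(x(t))=t$, and finding it needs no oracle calls. Put $\bar x=x(t)$, and let $\bar y_i$ be the projection of $y_i^s$ onto $T_i(t)$. The constraints hold exactly.

Fix $i$ and omit it from the notation. For $a\in[s,s']$, let $(x_a^*,y_a^*)$ be a saddle point on $S(a)\times T(a)$, with value $V_a$. Given $a,a'\in[s,s']$, choose $u\in S(a)$ and $v\in T(a')$ within $\theta/L$ of $x_{a'}^*$ and $y_a^*$, respectively. Then

$$V_a\le_P\ell(u,y_a^*),\qquad\ell(x_{a'}^*,v)\le_PV_{a'}.$$

By (A3), $d(V_a,V_{a'})\le2\theta$.

For $a\in\{s,s'\}$ and $y\in T(a)$, we have $d(\ell(x^a,y),V_a)\le\theta$, because $\ell(x_a^*,y^a)\le_PV_a$. Therefore,

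$$d(\ell(x^a,y),V_t)\le4\theta,\qquad\forall y\in T(t).$$

By proper quasiconvexity, the same inequality holds with $u(t)$ in place of $x^a$. Both $x^s$ and $x^{s'}$ lie within $\theta/L$ of the convex set $S(t)$, and so does $u(t)$. Hence

$$d(\ell(\bar x,y),V_t)\le5\theta,\qquad\forall y\in T(t).$$

The symmetric argument for $y^s$ gives

$$d(V_t,\ell(x,\bar y))\le5\theta,\qquad\forall x\in S(t).$$

The conclusion follows from the triangle inequality. □
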